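# A Pivotal Proof of Concentration for Quantile-Based Scatter Matrix Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the concentration theorems of Lu, Han and Liu (2016) for the gMAD and gQNE scatter matrix estimators. There are two results. First, under the pair-elliptical model, the relative error of a scale estimate has the same law for every variable that enters the matrix. A tail bound for a single variable and the parallelogram law then give both theorems at once, with the stated constants, a smaller failure probability and a weaker assumption. Secondly, the original theorems also assert their bounds without the pair-elliptical model. We show that this assertion is false as printed, and prove a corrected form.

**Keyword:** Heavy-tailed distribution; Pair-elliptical distribution; Pivot; Quantile-based statistics; Scatter matrix.

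## 1 Introduction

Quantiles can be estimated accurately without any moment assumption. Lu et al. (2016) use this fact to estimate a $d\times d$ scatter matrix from $n$ heavy-tailed observations. Their main result, Theorems 5.5 and 5.6, bounds the largest entrywise error of two estimators by an explicit quantity of order $\sqrt{\log d/n}$.

Each estimator is built from the squared scales of the $d^2$ variables $X_j$ and $X_j\pm X_k$. The original proof applies a tail bound to each variable and splits each squared error into two tail events. It does so separately for diagonal and off-diagonal entries, and separately for the two estimators. Three more theorems identify the population matrices.

In this paper we first replace that argument by one observation. Under the pair-elliptical model the $d^2$ variables lie in one location-scale family, so the ratio of estimated to true scale is a pivot. It is therefore enough to analyze one variable, and we may choose which. We choose the one of largest scale, and the gain from this choice pays for the quadratic error term. The parallelogram law then bounds all entries in one line. No splitting of squared errors and no cases for the entries are needed, and the two estimators differ only inside one scalar lemma. The identity that gives the pivot also identifies the population matrices.

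Secondly, we examine the same bounds outside the pair-elliptical model. There the original proof tacitly assumes that the scales of $X_j\pm X_k$ are controlled by the entries of the scatter matrix. We prove the printed bounds whenever that assumption holds, give a corrected bound in general, and show by an example that a correction is necessary.

### 1.1 Other Related Works

The estimators combine the polarization idea of Gnanadesikan and Kettenring (1972) with the MAD (Hampel, 1974) and $Q_n$ (Rousseeuw and Croux, 1993) scales. Qiu et al. (2015) study a quantile-based scatter matrix for dependent data.

Our scalar lemma is not new in substance. Bounding a sample quantile through the inequality of Hoeffding (1963) is classical (Serfling, 1980, Section 2.3.2). Serfling and Mazumder (2009) treat the MAD in this way, and Lemmas A.1–A.3 of Lu et al. (2016) use the same reasoning. We include a full proof.

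Two works are closest to our matrix argument. Loh and Tan (2015, Section 3.1) sketch, for contaminated Gaussian data and with unspecified constants, how to bound all the scales first and square afterwards. Our Theorem 4.4 follows that order. Depersin and Lecué (2021) bound the relative error of the MAD and of its median-of-means version, and deduce a bound for a scatter estimator. The use of relative errors with polarization should be credited to them. Their bounds hold uniformly over all directions and require $n\gtrsim d$.

Pivots in location-scale families are also classical. What we add is the reduction to the variable of largest scale, which gives the constants of Lu et al. (2016) for $n\gtrsim\log d$, and the counterexample.

### 1.2 Notation System

Write $\|\mathbf M\|_{\max}=\max_{j,k}|M_{jk}|$. For $0<p<1$, let $Q(Y;p)=\inf\{y:\mathbb P(Y\le y)\ge p\}$, and let $\widehat Q(\{y_i\};p)$ be the same quantile of the empirical distribution of a finite list. A prime on a random variable denotes an independent copy. The data are $n\ge2$ independent copies of $\boldsymbol X=(X_1,\dots,X_d)^T$. For a function $Y$ of $\boldsymbol X$, its observed values are $Y_1,\dots,Y_n$. All references to Lu et al. (2016) concern the manuscript of May 18, 2016.

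### 1.3 Paper Organization

Sections 2 and 3 define the model and the estimators. Section 4 states the results and Section 5 discusses them. The complete proof of the main theorem occupies Appendices A, B.1 and B.2. The remaining two proofs concern distributions outside the model.

## 2 Pair-Elliptical Distribution

We use the characteristic function form of the model (Lu et al., 2016, Remark 3.2 and Definition 3.4).

**Definition 2.1.** A continuous random vector $\boldsymbol X\in\mathbb R^d$, $d\ge2$, is *pair-elliptical* with location $\boldsymbol\mu$ and scatter matrix $\mathbf S$ if, for one function $\phi$, every pair $(X_j,X_k)^T$ with $j\neq k$ has characteristic function
$$\boldsymbol t\mapsto\exp(\mathrm i\boldsymbol t^T\boldsymbol\mu_{\{j,k\}})\,\phi(\boldsymbol t^T\mathbf S_{\{j,k\},\{j,k\}}\boldsymbol t),$$
where the submatrix $\mathbf S_{\{j,k\},\{j,k\}}$ is positive semidefinite.

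Put $Z=(X_1-\mu_1)/\sqrt{S_{11}}$, which has characteristic function $\phi(t^2)$. Comparing characteristic functions gives
$$\boldsymbol v^T\boldsymbol X\overset D=\boldsymbol v^T\boldsymbol\mu+(\boldsymbol v^T\mathbf S\boldsymbol v)^{1/2}Z\quad\text{whenever $\boldsymbol v$ has at most two nonzero entries.}\tag{2.1}$$

## 3 Quantile-Based Scatter Matrix Estimation

Fix $r\in(0,1)$. With $\nu=Q(Y;1/2)$ and $\widehat\nu=\widehat Q(\{Y_i\};1/2)$, the two scales and their estimates are
$$\begin{aligned}
\text{(gMAD)}\qquad&\sigma(Y)=Q(|Y-\nu|;r),&&\widehat\sigma(Y)=\widehat Q(\{|Y_i-\widehat\nu|\};r),\\
\text{(gQNE)}\qquad&\sigma(Y)=Q(|Y-Y'|;r),&&\widehat\sigma(Y)=\widehat Q(\{|Y_i-Y_l|\}_{i<l};r).
\end{aligned}$$
From now on $\sigma$ denotes either choice. Quantiles commute with nondecreasing affine maps, so for $u\in\mathbb R$ and $w\ge0$,
$$\sigma(u+wY)=w\,\sigma(Y),\qquad\widehat\sigma(u+wY)=w\,\widehat\sigma(Y).\tag{3.1}$$

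The population matrix $\mathbf R$ is defined by
$$R_{jk}=R_{kj}=\tfrac14\{\sigma^2(X_j+X_k)-\sigma^2(X_j-X_k)\},\qquad k\le j.\tag{3.2}$$
In particular $R_{jj}=\sigma^2(X_j)$. The estimator $\widehat{\mathbf R}$ uses $\widehat\sigma$ in place of $\sigma$. Both matrices are determined by the scales of the $d^2$ variables in
$$\mathcal Y=\{X_j:1\le j\le d\}\cup\{X_j\pm X_k:k<j\}.$$

## 4 Theoretical Results

We first record the structure that the model gives to the scales, then state the concentration theorem, and finally drop the model.

### 4.1 Quantile-Based Scales under the Pair-Elliptical

**Theorem 4.1** (pivot and parallelogram law)**.** Let $\boldsymbol X$ be pair-elliptical.

(i) The ratio $\widehat\sigma(Y)/\sigma(Y)$ has the same distribution for all nonconstant $Y\in\mathcal Y$.

(ii) We have $\mathbf R=\sigma^2(Z)\,\mathbf S$, $\ \|\mathbf R\|_{\max}=\max_jR_{jj}$, and
$$\sigma^2(X_j+X_k)+\sigma^2(X_j-X_k)=2(R_{jj}+R_{kk})\quad\text{for all }j,k.\tag{4.1}$$

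(iii) If the covariance matrix $\boldsymbol\Sigma$ exists, then $\mathbf R=c\,\boldsymbol\Sigma$ with $c=\sigma^2(Z)/\operatorname{Var}(Z)$.

The number $c$ is the proportionality constant written $c^{\mathrm M;r}$ or $c^{\mathrm Q;r}$ by Lu et al. (2016).

### 4.2 Concentration of gMAD and gQNE

Let $\kappa,\eta>0$, possibly depending on $n$. Call a random variable $H$ *regular at level $p$* if its distribution function has derivative at least $\eta$ throughout $\{y:|y-Q(H;p)|<\kappa\}$. We consider the following condition on a variable $Y$.

**(A).** For gMAD, $Y$ is regular at level $1/2$ and $|Y-\nu|$ is regular at level $r$. For gQNE, $|Y-Y'|$ is regular at level $r$.

Assumptions (A1) and (A2) of Lu et al. (2016) say that every $Y\in\mathcal Y$ satisfies (A). For $\alpha\in(0,1)$, define $\beta,\epsilon,\delta$ by the following table, in which $L=\log(d^2/\beta)$.

| | $\beta$ | $\epsilon$ | $\delta$ |
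|---|---|---|---|
| gMAD | $\alpha^2$ | $\sqrt{L/(2n)}+1/n$ | $2\epsilon/\eta$ |
| gQNE | $\alpha$ | $\sqrt{L/n}+1/n$ | $\epsilon/\eta$ |

Their Theorems 5.5 and 5.6 assert that, for $n$ large enough,
$$\text{(gMAD)}\qquad\mathbb P\Big(\|\widehat{\mathbf R}-\mathbf R\|_{\max}\le\max\Big\{\frac{6\epsilon^2}{\eta^2},\frac{4\|\mathbf R\|_{\max}^{1/2}\,\epsilon}{\eta}\Big\}\Big)\ge1-24\alpha^2,\tag{4.2}$$
$$\text{(gQNE)}\qquad\mathbb P\Big(\|\widehat{\mathbf R}-\mathbf R\|_{\max}\le\max\Big\{\frac{2\epsilon^2}{\eta^2},\frac{2\|\mathbf R\|_{\max}^{1/2}\,\epsilon}{\eta}\Big\}\Big)\ge1-8\alpha.\tag{4.3}$$
They also assert that $\mathbf R$ may be replaced by $c\,\boldsymbol\Sigma$ when $\boldsymbol X$ is pair-elliptical with covariance $\boldsymbol\Sigma$. In both displays the second term of the maximum equals $2\|\mathbf R\|_{\max}^{1/2}\delta$.

**Theorem 4.2** (gMAD and gQNE concentration)**.** Let $\boldsymbol X$ be pair-elliptical, and let $a\ge b>0$ be the two largest of $\sigma(X_1),\dots,\sigma(X_d)$. Suppose that (A) holds for one variable $Y_*$ that maximizes $\sigma$ over $\mathcal Y$. If $n$ is so large that
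$$\epsilon\le\eta\kappa\qquad\text{and}\qquad a\delta\le b^2,\tag{4.4}$$
then, with probability at least $1-4\beta$,
$$|\widehat R_{jk}-R_{jk}|\le\frac{(R_{jj}+R_{kk})\,\delta}{a}\le2\|\mathbf R\|_{\max}^{1/2}\,\delta\qquad\text{for all }j,k.$$
In particular (4.2) and (4.3) hold, with $\mathbf R=c\,\boldsymbol\Sigma$ when the covariance exists.

**Remark 4.3.** Condition (4.4) keeps the original sample size regime. If every $X_j$ satisfies (A), then $\kappa\le b$, because the distribution function of a nonnegative variable is flat on the negative axis. Hence (4.4) follows from $a\delta\le\kappa^2$. When $a$, $1/\kappa$ and $1/\eta$ are bounded, this asks only for $n\gtrsim\log(d/\alpha)$.

The original statements give no explicit threshold. The conditions at the end of their proofs imply $\epsilon\le\eta\kappa$ and $a\delta\le2\kappa b\le 2b^2$, so (4.4) needs at most four times as many observations.

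### 4.3 Beyond the Pair-Elliptical

For a general random vector, put
$$\rho=\tfrac12\max_{k\le j}\max\{\sigma(X_j+X_k),\sigma(X_j-X_k)\}.$$
By (3.2), $\rho^2\ge\|\mathbf R\|_{\max}$. Equality holds for $d=1$ and, by (4.1), under the pair-elliptical model. Displays (B.8) and (B.10) of Lu et al. (2016) use this equality without assuming it, when they replace $\sigma(X_j\pm X_k)$ by $2\|\mathbf R\|_{\max}^{1/2}$.

**Theorem 4.4** (general distributions)**.** Suppose that every $Y\in\mathcal Y$ satisfies (A) and that $\epsilon\le\eta\kappa$.

(i) With probability at least $1-4\beta$, we have $\|\widehat{\mathbf R}-\mathbf R\|_{\max}\le2\rho\delta+\delta^2$.

(ii) If also $L\delta\le\rho\log2$, then with probability at least $1-8\beta$ we have $\|\widehat{\mathbf R}-\mathbf R\|_{\max}\le2\rho\delta$.

Thus, for $n$ large enough, (4.2) and (4.3) hold with $\rho$ in place of $\|\mathbf R\|_{\max}^{1/2}$. They hold as printed whenever the tacit equality does. For fixed $\kappa,\eta,\rho$, part (i) needs $n\gtrsim L$ and part (ii) needs $n\gtrsim L^3$.

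The next theorem shows that (A) alone does not give the printed bounds.

**Theorem 4.5.** Let $d=2$ and $r=2/5$. There are a bounded random vector with a density, constants $\kappa,\eta>0$, and $\alpha\in(0,1)$ such that every $Y\in\mathcal Y$ satisfies (A) for both estimators, while (4.2) and (4.3) both fail for all sufficiently large $n$.

## 5 Discussion

Squaring an additive error $\delta$ gives $2a\delta+\delta^2$ on the diagonal. For large $n$ this exceeds the maxima in (4.2) and (4.3), so the stated constants need some further gain. The original displays (B.7) and (B.9) reach them by splitting the event $|\Delta^2+2\sigma\Delta|>t$ at $|\Delta|>\sqrt{t/2}$ and $|\Delta|>t/(2\sigma)$, whereas that split requires $t/(4\sigma)$. In our proof the gain comes from the pivot: the relative error is $\delta/\sigma(Y_*)$, and $\sigma(Y_*)$ is strictly larger than $a$.

The matrix argument uses only the equivariance (3.1), positivity of the marginal scales, and one scalar tail bound. It therefore applies to any other scale estimator with these properties.

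## A Supporting Lemma

Let $h$ be a symmetric function of $m\in\{1,2\}$ arguments. Let $F$ be the distribution function of $H=h(Y_1,\dots,Y_m)$, and let $\widehat F$ be the empirical distribution function of the $\binom nm$ sample values of $h$. With $N=\lfloor n/m\rfloor$, Hoeffding (1963, (5.7)) gives, for either sign and all $x>0$,
$$\mathbb P\big(\pm\{\widehat F(y)-F(y)\}\ge x\big)\le e^{-2Nx^2}.\tag{A.1}$$
For completeness we recall his argument. Choose $N$ disjoint $m$-tuples of indices uniformly at random, and let $B$ count those with $h\le y$. Then $B$ is binomial and $N\widehat F(y)=\mathbb E(B\mid\text{data})$. By Jensen's inequality, $\mathbb Ee^{\lambda N\{\widehat F(y)-F(y)\}}\le\mathbb Ee^{\lambda(B-\mathbb EB)}\le e^{N\lambda^2/8}$. Markov's inequality with $\lambda=\pm4x$ gives (A.1).

The main theorem uses the next lemma only with $\theta=1$.

**Lemma A.1** (one scale)**.** If $Y$ satisfies (A), $\epsilon\le\eta\kappa$ and $0<\theta\le1$, then
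$$\mathbb P\big(|\widehat\sigma(Y)-\sigma(Y)|>\theta\delta\big)\le4e^{-\theta^2L}.$$

*Proof.* Put $t=\theta\epsilon/\eta\le\kappa$. Let $H$ be regular at level $p$, and let $q,\widehat q$ be the $p$-quantiles of $F,\widehat F$. Then $F(q)=p$, so $F(q+t)\ge p+\theta\epsilon$ and $F(q-t)\le p-\theta\epsilon$. The event $|\widehat q-q|>t$ forces $\widehat F(q+t)<p$ or $\widehat F(q-t)\ge p$. By (A.1),
$$\mathbb P(|\widehat q-q|>t)\le2e^{-2N\theta^2\epsilon^2}.\tag{A.2}$$

For gQNE, take $h(x,y)=|x-y|$. Since $\epsilon\le\eta\kappa\le1$, we have $\sqrt{L/n}=\epsilon-1/n\le(1-1/n)\epsilon$. Hence $L\le(n-1)\epsilon^2\le2N\epsilon^2$, and (A.2) gives the claim.

For gMAD, moving each entry of a list by at most $|\widehat\nu-\nu|$ moves its quantiles by at most that amount. Therefore
$$|\widehat\sigma(Y)-\widetilde\sigma|\le|\widehat\nu-\nu|,\qquad\text{where }\widetilde\sigma=\widehat Q(\{|Y_i-\nu|\};r).\tag{A.3}$$
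Apply (A.2) with $m=1$ to $\widehat\nu$ and to $\widetilde\sigma$. The claim follows because $2t=\theta\delta$ and $2n\epsilon^2\ge L$. □

## B Proof of Main Results

### B.1 Proof of Theorem 4.1

*Proof.* Let $\boldsymbol v$ have at most two nonzero entries. The observations are independent, so (2.1) extends to the whole sample. By (3.1),
$$\sigma(\boldsymbol v^T\boldsymbol X)=(\boldsymbol v^T\mathbf S\boldsymbol v)^{1/2}\sigma(Z),\qquad\widehat\sigma(\boldsymbol v^T\boldsymbol X)\overset D=(\boldsymbol v^T\mathbf S\boldsymbol v)^{1/2}\widehat\sigma(Z).$$
Here $\sigma(Z)>0$ because $Z$ is continuous. Dividing proves (i).

The first identity gives $\sigma^2(X_j\pm X_k)=\sigma^2(Z)(S_{jj}+S_{kk}\pm2S_{jk})$. Subtracting the two cases gives $\mathbf R=\sigma^2(Z)\mathbf S$, and adding them gives (4.1). Then (3.2) yields $|R_{jk}|\le(R_{jj}+R_{kk})/2$, which completes (ii).

Taking variances in (2.1) gives $\boldsymbol\Sigma=\operatorname{Var}(Z)\,\mathbf S$ in the same way, and (iii) follows. □

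### B.2 Proof of Theorem 4.2

*Proof.* Let $s=\sigma(Y_*)$. Applying (4.1) to the two coordinates of largest scale gives $s^2\ge a^2+b^2$.

By Lemma A.1,
$$\mathbb P\Big(\Big|\frac{\widehat\sigma(Y_*)}{\sigma(Y_*)}-1\Big|>\frac\delta s\Big)\le\frac{4\beta}{d^2}.$$
By Theorem 4.1(i), the same bound holds with any nonconstant $Y\in\mathcal Y$ in place of $Y_*$. A constant $Y$ has $\widehat\sigma(Y)=\sigma(Y)=0$. So, with probability at least $1-4\beta$, every $Y\in\mathcal Y$ satisfies
$$|\widehat\sigma^2(Y)-\sigma^2(Y)|\le\tau\,\sigma^2(Y),\qquad\tau=\Big(1+\frac\delta s\Big)^2-1=\frac{\delta(2s+\delta)}{s^2}.$$
On this event, (3.1), (3.2) and (4.1) give, for all $k\le j$,
$$|\widehat R_{jk}-R_{jk}|\le\frac\tau4\{\sigma^2(X_j+X_k)+\sigma^2(X_j-X_k)\}=\frac\tau2(R_{jj}+R_{kk}).$$
Finally, by (4.4),
$$a(2s+\delta)\le2as+b^2\le s^2+a^2+b^2\le2s^2.$$
Thus $\tau\le2\delta/a$. Since $a^2=\|\mathbf R\|_{\max}$, the theorem follows. □

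### B.3 Proof of Theorem 4.4

*Proof.* By Lemma A.1, all $d^2$ scale errors are at most $t=\theta\delta$ outside an event of probability at most $4d^2e^{-\theta^2L}$. Each squared scale then has error at most $2\sigma(Y)t+t^2$. Since $\sigma(X_j)\le\rho$ and $\sigma(X_j\pm X_k)\le2\rho$, we get
$$\|\widehat{\mathbf R}-\mathbf R\|_{\max}\le2\rho t+t^2.$$
Taking $\theta=1$ proves (i).

For (ii) we may assume $\beta<1/8$, so that $L>\log2$ and $\delta<\rho$. Take $\theta=1-\delta/(2\rho)$. Then $2\rho t+t^2\le2\rho\delta$ and $\theta^2L\ge L-L\delta/\rho\ge L-\log2$. □

### B.4 Proof of Theorem 4.5

*Proof.* Let $V$ be uniform on $\{0,\pm e_1,\pm e_2\}\subset\mathbb R^2$. Let $W$ be independent of $V$ and uniform on $\{w:|w_1|+|w_2|\le1\}$. For $K>4$, put
$$\boldsymbol X=KV+W,\qquad Y^\pm=X_2\pm X_1.$$
The variables $W^\pm=W_2\pm W_1$ are independent and uniform on $[-1,1]$. We show that the printed bounds do not depend on $K$, while the error grows with $K$.

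*Population quantities.* The medians of $X_j$ and $Y^\pm$ are zero. Near zero their densities are $\frac35(1-|x|)$ and $\frac1{10}$, respectively. Conditioning on $V$ and $V'$ gives
$$\begin{aligned}
\mathbb P(|X_j|\le x)&=\tfrac35\,\mathbb P(|W_j|\le x),&&0\le x\le1,\\
\mathbb P(|X_j-X_j'|\le x)&=\tfrac{11}{25}\,\mathbb P(|W_j-W_j'|\le x),&&0\le x\le2,\\
\mathbb P(|Y^\pm|\le K+x)&=\tfrac15(3+2x),&&-1\le x\le1,\\
\mathbb P(|Y^\pm-(Y^\pm)'|\le K+x)&=\tfrac1{25}\{9+(2+x)^2\},&&-2\le x\le0.
\end{aligned}$$
Each right-hand side crosses $2/5$ in the interior of its range, with a continuous positive derivative. Hence (A) holds on $\mathcal Y$ with $\kappa,\eta$ independent of $K$.

The marginal scales do not depend on $K$. Also $\sigma(Y^+)=\sigma(Y^-)=s$, where $s=K-\frac12$ for gMAD and $s=K-1$ for gQNE. So $R_{12}=0$, and $\mathbf R$ does not depend on $K$. For fixed $\alpha$, the error bounds in (4.2) and (4.3) are therefore at most $C_\alpha/\sqrt n$, with $C_\alpha$ independent of $K$.

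*Joint limits of quantiles.* Consider a quantile $\widehat q$ as in Appendix A, where $F$ has a continuous positive density $f$ near $q$. The event $\sqrt n(\widehat q-q)\le x$ is the event $\widehat F(q+x/\sqrt n)\ge p$. Moreover,
$$\sqrt n\{\widehat F(q+x/\sqrt n)-\widehat F(q)\}\to xf(q)\quad\text{in probability}.$$
Indeed, the mean converges, and the variance is $O(n^{-1/2})$ because a U-statistic has variance at most $m/n$ times that of its kernel.

Finitely many U-statistics with bounded kernels, centered and multiplied by $\sqrt n$, are jointly asymptotically normal. The limiting covariance is that of $m$ times the conditional means of the kernels given one observation (Hoeffding, 1948). Hence finitely many variables $\sqrt n(\widehat q-q)$ have a joint centered normal limit, with the covariance of the variables
$$m\,g(Y)/f(q),\qquad g(y)=\mathbb P(H\le q\mid Y_1=y).$$
In both uses below, neither $f(q)$ nor the event $\{H\le q\}$, written in terms of the copies of $(V,W)$, depends on $K$. So the limit law does not depend on $K$.

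For gQNE, apply this to $\widehat\sigma(Y^+)$ and $\widehat\sigma(Y^-)$. Given $V=0$, direct calculation gives $g(Y^\pm)=(1+|W^\pm|)/5$. These two variables are independent and nonconstant, so the limit is nonsingular.

For gMAD, apply it to the four quantiles $\widehat\nu^\pm,\widetilde\sigma^\pm$ of (A.3). Their functions $g$ are the indicators of $\{Y^\pm\le0\}$ and $\{|Y^\pm|\le s\}$. Given $V=0$, the first two are independent and nonconstant, and the last two are constant. Given $V=e_2$, the roles are reversed. No nontrivial linear combination is constant, so this limit is also nonsingular.

*Conclusion.* A nonsingular normal law gives positive mass to every nonempty open set. Using (A.3) for gMAD, we obtain $p_0>0$, independent of $K$, such that for both estimators
$$\liminf_{n\to\infty}\mathbb P\big(\widehat\sigma(Y^+)>s+n^{-1/2},\ \widehat\sigma(Y^-)<s\big)\ge p_0.$$
On this event,
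$$\widehat R_{12}-R_{12}>\frac{s}{2\sqrt n}\ge\frac{K-1}{2\sqrt n}.$$
Choose $\alpha<p_0/24$, and then $K>\max\{4,2C_\alpha+1\}$. Both (4.2) and (4.3) fail for all sufficiently large $n$. □
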